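# The Link Function of Least Minimax Regret with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In binary regression, the expert with weight $\mathbf w\in\mathbb R^d$ gives the label $+1$ probability $p(\langle\mathbf w,\mathbf x\rangle)$. The fixed design minimax regret of such experts under logarithmic loss, with weights that grow with the number $T$ of rounds, has recently been determined for the logistic link and some of its relatives. We ask which link makes this regret smallest. For $d=2$ and unrestricted weights, we prove that every continuous link has regret at least $\log(\frac12T\log T)-o(1)$ on every design in general position. With uniform features, the link $\frac12(1+u/\sqrt{1+u^2})$ attains this bound, whereas the logistic link gives $1/\sqrt3$ in place of $1/2$. For every $d\ge2$ we find an explicit link whose regret no continuous change of the experts inside a large ball $\|\mathbf w\|<R$ can lower by more than $o(1)$. Up to scale, it is the only regular link with this property. Both results rest on a lower bound, with the optimal constant, for the standard and regularized Shtarkov sums of any continuous family of experts that approximates halfspaces. The proof combines the Brouwer degree with a calibration in the Fisher metric.

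## I. Introduction

A learner is shown features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ in $\mathbb R^d$ and then predicts labels $y_1,\dots,y_T\in\{-1,1\}$ one at a time under logarithmic loss. It competes with experts $h_{\mathbf w}$, $\mathbf w\in\mathbb R^d$, whose likelihoods are

$$P(y^T|\mathbf w)=\prod_{t:\,y_t=1}h_{\mathbf w}(\mathbf x_t)\prod_{t:\,y_t=-1}\bigl(1-h_{\mathbf w}(\mathbf x_t)\bigr).$$

The minimax regret against $\|\mathbf w\|\le R$ is $r_T^R=\log S_R$ [1]. The regularized regret of Drmota, Jacquet, Wu and Szpankowski [2] is $r_T^\varepsilon=\log S_\varepsilon$. The two Shtarkov sums are

$$S_R=\sum_{y^T}\sup_{\|\mathbf w\|\le R}P(y^T|\mathbf w),\qquad S_\varepsilon=\sum_{y^T}\sup_{\mathbf w}P(y^T|\mathbf w)e^{-\varepsilon\|\mathbf w\|^2}.\tag{1}$$

A bar over $r$ denotes the average over i.i.d. features.

The usual choice is $h_{\mathbf w}(\mathbf x)=p(\langle\mathbf w,\mathbf x\rangle)$ for a link function $p$. For the logistic link, Theorem 2 of [2] shows that $\mathbb E S_\varepsilon$ exceeds the classical order $T^{d/2}$ as $\varepsilon\to0$. The extra factor is $\log(1/\varepsilon)$ for $d=2$ and $\varepsilon^{-(d-2)/4}$ for $d\ge3$. Would a better link, or a better design, avoid this factor? If not, which link makes it smallest?

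With bounded weights the question is empty, since flattening the link removes the regret. With $R=\infty$ it is well posed: $p(u)$ and $p(\kappa u)$ define the same class, and all links rising from 0 to 1 approximate the same halfspaces. For large finite $R$, we rule out flattening by prescribing the experts on the sphere $\|\mathbf w\|=R$ and asking for the cheapest way to fill in the ball. This is a Plateau problem, with the Shtarkov sum in the role of area.

### A. Related Work

For a fixed smooth compact model, the constant term of the regret is given by the Fisher volume [3]. Dowty [4] studied this volume for logistic regression. Bounds of order $d\log T$ for unrestricted weights appear in [5], [6], [7], and hyperplane arrangements are used in [8] to prove $S_\infty\le\sum_{j\le d}\binom Tj$. Cover's count of halfspaces [9] bounds $S_\infty$ from below for every link and every design in general position. In the plane it gives only $2T$.

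The closest work is by Drmota, Jacquet and Szpankowski [10]. For features uniform in the ball, they extend the formula of [2] to $\varepsilon\ge(\log T)^9/T^2$, to log-concave links with exponential tails, and to the probit link. Their constant depends on the link through the two integrals in (3) below. These results evaluate the regret of a given smooth class. We know of no work that minimizes it over links or proves a sharp lower bound from continuity alone. Our optimal links have polynomial tails and lie outside the hypotheses of [10].

We borrow several ideas. The planar link is the extremal function of Carlson's inequality [11]. Proving minimality by a pointwise inequality and a topological argument is the method of calibrations [12], which is applied to filling problems in [13]. The Fourier estimate in Section IV parallels the computation of optimal covariant measurements in quantum estimation [14].

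### B. Summary of Contributions

Theorem 1 determines, up to $o(1)$, the least regret in the plane over all continuous links and all designs in general position. Theorem 2 identifies, in every dimension, the unique regular link that solves its own Plateau problem. Theorem 3 is the lower bound behind both. It assumes no smoothness, convexity or link structure, and no randomness of the features. In particular, the growth found in [2] and [10] is forced by continuity.

## II. Main Results

Throughout, $d\ge2$ is fixed and $T\to\infty$. A *family* is any continuous map $\mathbf w\mapsto(h_{\mathbf w}(\mathbf x_t))_{t\le T}\in[0,1]^T$. It may depend on $T$ and, measurably, on $\mathbf x^T$. Features are in *general position* if any $d$ of them are linearly independent. They are *uniform* if they are i.i.d. uniform on the unit sphere. We write $s_d$ for the area of that sphere, $\xi$ for one coordinate of a uniform feature, and

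$$f_0=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}$$

for the density of $\xi$ at 0.

Both sums in (1) have the form $S=\sum_{y^T}\sup_{\mathbf w}\omega(\|\mathbf w\|/R)P(y^T|\mathbf w)$. The *hard* case is $\omega=\mathbf 1_{[0,1]}$. The *soft* case is $\omega(s)=e^{-s^2}$ with $\varepsilon=R^{-2}$. In both cases $S\ge1$. Unless stated otherwise, we assume

$$R\to\infty,\qquad R=O\bigl(T/(\log T)^{4d+6}\bigr).\tag{2}$$

Put $\mathcal I(R)=\int_1^\infty r^{d/2-2}\omega(r/R)\,dr$. This is asymptotic to $\log R$ for $d=2$ and of order $R^{d/2-1}$ for $d\ge3$.

We describe a link by its angle:

$$p(u)=\sin^2\frac{\theta(u)}2,\qquad\theta(u)=\int_{-\infty}^ug.$$

Then $g^2=p'^2/(p(1-p))$ is the Fisher information of one label. The link is *regular* if $g$ is smooth, even and positive, $\int g=\pi$, and $g^{(j)}(u)=O((1+|u|)^{-2-j})$ for every $j\ge0$. We set

$$a=\int_{\mathbb R}g(u)^2du,\qquad b=\int_{\mathbb R}u^2g(u)^2du.\tag{3}$$

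The logistic link is regular, with $g(u)=1/(2\cosh(u/2))$, $a=1$ and $b=\pi^2/3$.

Let $p_d$ be the regular link given by

$$g_d(u)=c_d(1+u^2)^{-(d+2)/4},\qquad c_d=\frac{\sqrt\pi\,\Gamma((d+2)/4)}{\Gamma(d/4)}.\tag{4}$$

Thus $c_2=1$ and $p_2(u)=\frac12(1+u/\sqrt{1+u^2})$, a rescaled Student distribution function with two degrees of freedom.

**Theorem 1.** *Let $d=2$ and $R=\infty$.*

(i) *Uniformly over all continuous $p:\mathbb R\to[0,1]$ with $p(-\infty)=0$ and $p(\infty)=1$, and over all $\mathbf x^T$ in general position,*

$$r_T^\infty\ge\log T+\log\log T-\log2-o(1).$$

(ii) *For a regular link and uniform features,*

$$\bar r_T^\infty=\log T+\log\log T+\log\frac{\sqrt{ab}}\pi+o(1).$$

*This meets the bound in* (i) *if and only if $p(u)=p_2(\kappa u)$ for some $\kappa>0$.*

A *filling* of $p$ is a family with $h_{\mathbf w}(\mathbf x_t)=p(\langle\mathbf w,\mathbf x_t\rangle)$ whenever $\|\mathbf w\|\ge R$.

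**Theorem 2.** *Let $p$ be regular, let the features be uniform, and assume (2).*

(i) *If $p(u)=p_d(\kappa u)$ for some $\kappa>0$, then every filling $h$ satisfies $\bar r_T^R(h)\ge\bar r_T^R(p)-o(1)$. Moreover,*

$$\bar r_T^R(p_d)=\frac d2\log\frac{c_d^2T}{2\pi d}+\log\bigl(s_d\mathcal I(R)\bigr)+o(1).\tag{5}$$

(ii) *Otherwise there are $c>0$ and smooth fillings $h$ with $\bar r_T^R(h)\le\bar r_T^R(p)-c$ for all large $T$.*

To state the general lower bound, define an impurity function $\iota_d$ on $[0,1]$ by

$$\iota_d(p_d(u))=(1+u^2)^{-d/2},\qquad\iota_d(0)=\iota_d(1)=0.$$

For $d=2$ it is the Gini impurity $\iota_2(q)=4q(1-q)$.

**Lemma 1.** *We have $\iota_d(q)=\Theta(q(1-q))$. The link $p_d$ has $a=(d-1)b$ and $f_0b=c_d^2/d$. For a uniform feature $\mathbf X$, its mean impurity and its Fisher matrix are*

$$\mathbb E\,\iota_d\bigl(p_d(\langle\mathbf w,\mathbf X\rangle)\bigr)=\frac1{\sqrt{1+\|\mathbf w\|^2}},\qquad\bar{\mathbf B}(\mathbf w)=\frac{c_d^2}d\,\frac{(\mathbf I+\mathbf w\otimes\mathbf w)^{-1}}{\sqrt{1+\|\mathbf w\|^2}}.$$

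*Proof.* The first claim holds because $\theta(u)=\Theta(|u|^{-d/2})$ as $u\to-\infty$. Beta integrals give $a+b=c_d^2/f_0$ and $a=(a+b)(d-1)/d$. The last two formulas are the identity $\mathbb E\langle\mathbf X,\mathbf M\mathbf X\rangle^{-d/2}=(\det\mathbf M)^{-1/2}$, which expresses the volume of an ellipsoid, and its derivative in $\mathbf M$, both taken at $\mathbf M=\mathbf I+\mathbf w\otimes\mathbf w$. □

For any family, let

$$\operatorname{err}(\mathbf w)=\frac1T\sum_t\bigl|h_{\mathbf w}(\mathbf x_t)-\mathbf 1\{\langle\mathbf w,\mathbf x_t\rangle>0\}\bigr|.$$

Call a radius $r$ *$\eta$-sharp* if all $\mathbf w$ of norm $r$ satisfy

$$\operatorname{err}(\mathbf w)\le\eta,\qquad\frac1T\sum_t\iota_d(h_{\mathbf w}(\mathbf x_t))\le\frac{1+\eta}r.$$

The design enters through the zonotope $Z_T=T^{-1}\sum_t[-\mathbf x_t,\mathbf x_t]$, whose support function is $T^{-1}\sum_t|\langle\cdot,\mathbf x_t\rangle|$. For uniform features it tends to the ball $Z_0$ of radius $\mathbb E|\xi|=2f_0/(d-1)$. We write $|\partial Z|$ for surface area.

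**Theorem 3.** *Assume (2). Let the features be unit vectors such that $Z_T$ converges in Hausdorff distance to a convex body $Z$ with nonempty interior. Consider any sequence of families such that, for every $\eta>0$:*

- *in the hard case, $R$ is $\eta$-sharp for all large $T$;*
- *in the soft case, for some $r_0=r_0(\eta)$, all radii in $[r_0,R/\eta]$ are $\eta$-sharp for all large $T$.*

*Then*

$$S\ge(1-o(1))\,\frac{|\partial Z|}{|\partial Z_0|}\left(\frac{c_d^2T}{2\pi d}\right)^{d/2}s_d\,\mathcal I(R).\tag{6}$$

With uniform features, $p_d$ satisfies both hypotheses with high probability and attains (6), by Lemma 5 and Proposition 3 below. It therefore also minimizes the regularized regret among the families in Theorem 3. In the plane $|\partial Z|=4$ for every design, so (6) does not depend on the design at all.

Arbitrary designs are handled by Forster's theorem [15]. It states that for $T\ge d$ features in general position there is an invertible $\mathbf M$ such that $\mathbf x_t'=\mathbf M\mathbf x_t/\|\mathbf M\mathbf x_t\|$ satisfy $\sum_t\mathbf x'_t\otimes\mathbf x'_t=(T/d)\mathbf I$. The zonotope of the $\mathbf x'_t$ lies between the balls of radii $1/d$ and $1$. Hence any sequence of these zonotopes has a subsequence converging to a body with nonempty interior.

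**Corollary 1.** *Assume (2). For any features in general position and any family with $\operatorname{err}(\mathbf w)=O(1/R)$ on $\|\mathbf w\|=R$,*

$$r_T^R\ge\frac d2\log T+\log\mathcal I(R)-O(1).$$

*Proof.* It suffices to argue along subsequences. Pass to the features $\mathbf x'_t$ and reparametrize by $\mathbf w=C\|\mathbf w'\|\,\mathbf M^\tau\mathbf w'/\|\mathbf M^\tau\mathbf w'\|$, where $\tau$ denotes transposition. Then $\langle\mathbf w,\mathbf x_t\rangle$ and $\langle\mathbf w',\mathbf x'_t\rangle$ have the same sign. By Lemma 1 the mean impurity is $O(\operatorname{err})$. For a large constant $C$ the radius $R/C$ is therefore $o(1)$-sharp, and Theorem 3 applies. □

Continuity cannot be dropped: in the plane, a step link has $S_\infty=O(T)$.

## III. Proof of Theorem 3

The idea is easiest to see for $d=1$, with nonzero features and a continuous link rising from 0 to 1. Count the rounds with $y_t=\operatorname{sign}x_t$. The mean of this count moves continuously from $0$ to $T$, so it takes every intermediate integer value $j$. At that weight, Hoeffding's theorem [16] says that the count equals $j$ with probability at least $\binom Tj(j/T)^j(1-j/T)^{T-j}$. Summing over $j$ shows that $S_\infty$ is at least the Bernoulli Shtarkov sum. Every link attains this when the features are all equal.

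For $d\ge2$ we replace the count by a vector statistic and the intermediate value theorem by the Brouwer degree. The statistic is nonlinear in the predictions, so we can estimate it from the labels only locally. Where that fails, the family is spread out enough to have a large Shtarkov sum anyway.

Write $h_{\mathbf w}(\mathbf x_t)=\sin^2(\theta_t/2)$, so that a family is a continuous map $\mathbf w\mapsto\boldsymbol\theta(\mathbf w)\in[0,\pi]^T$. Let $P_{\boldsymbol\theta}$ be the corresponding law of $y^T$. For a finite $\mathcal F\subset[0,\pi]^T$, put $S(\mathcal F)=\sum_{y^T}\max_{\boldsymbol\theta\in\mathcal F}P_{\boldsymbol\theta}(y^T)$. The Bhattacharyya coefficient is

$$\sum_{y^T}\sqrt{P_{\boldsymbol\theta}(y^T)P_{\boldsymbol\theta'}(y^T)}=\prod_t\cos\frac{\theta_t-\theta_t'}2\le e^{-\|\boldsymbol\theta-\boldsymbol\theta'\|^2/8}.\tag{7}$$

**Lemma 2.** *Let the sets $\mathcal F_i$ have $n$ points in total, with points of different sets at distance at least $D$. For any $\omega_i\in[0,1]$,*

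$$\sum_{y^T}\max_i\max_{\boldsymbol\theta\in\mathcal F_i}\omega_iP_{\boldsymbol\theta}(y^T)\ge\sum_i\omega_iS(\mathcal F_i)-n^2e^{-D^2/8}.$$

*Proof.* Use $\max_iz_i\ge\sum_iz_i-\sum_{i<j}\sqrt{z_iz_j}$ for $z_i\ge0$, and then (7). □

Call functions $\psi,\phi$ on $[0,\pi]$ an *admissible pair* if they have Lipschitz derivatives and, for some $\ell,C>0$,

$$\psi(\pi)=-\psi(0)=\ell,\qquad\phi(0)=\phi(\pi)=0,\qquad\psi'^2+\phi'^2\le C\phi.$$

Both derivatives then vanish at the endpoints and are $O(\sin\theta)$. For unit features define

$$\Psi(\boldsymbol\theta)=(\mathbf A,V)=\sum_t\bigl(\psi(\theta_t)\mathbf x_t,\ \phi(\theta_t)\bigr)\in\mathbb R^{d+1},\qquad N(\boldsymbol\theta)=\sum_t\bigl(\psi'(\theta_t)^2+\phi'(\theta_t)^2\bigr).$$

We also regard these as functions of $\mathbf w$. The quantity $N$ is the squared Hilbert–Schmidt norm of the derivative of $\Psi$, and $N\le CV$. Taylor's formula gives

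$$\|\Psi(\boldsymbol\theta')-\Psi(\boldsymbol\theta)\|\le C'\|\boldsymbol\theta'-\boldsymbol\theta\|\Bigl(\sqrt{V(\boldsymbol\theta)}+\|\boldsymbol\theta'-\boldsymbol\theta\|\Bigr).\tag{8}$$

Set $K=\log T$. The following local estimate is proved in Appendix A.

**Lemma 3.** *Fix an admissible pair and $\delta>0$. For every sufficiently small $\lambda>0$, the following holds for all large $T$. Let $\Lambda=\Lambda_0+\Lambda_1:\mathbb R^{d+1}\to\mathbb R^d$, where $\Lambda_0$ is an orthogonal projection onto a hyperplane, identified with $\mathbb R^d$, and $\Lambda_1$ is $\lambda$-Lipschitz. Let $\beta\ge K^{4d+5}$. Suppose that $\mathcal C\subset[0,\pi]^T$ is connected, that $N\le(1+\lambda)d\beta$ on $\mathcal C$, and that $\Lambda(\Psi(\mathcal C))$ contains an open cube of side $K\sqrt\beta$. Then some $\mathcal F\subset\mathcal C$ with $O(K^{2d})$ points satisfies*

$$S(\mathcal F)\ge(1-\delta)(2\pi)^{-d/2}K^d.$$

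These lemmas yield the main estimate of this section.

**Proposition 1.** *Fix an admissible pair, a convex body $Z$ with $\mathbf 0$ in its interior, and $\delta>0$. For every sufficiently small $\eta>0$, the following holds for all large $T$. Let the features be unit vectors with $Z_T$ within Hausdorff distance $\eta$ of $Z$. Let $K^{4d+5}\le m\le M\le\eta T$, and let $\rho:[m,M]\to(0,\infty)$ be nonincreasing. Suppose that a family satisfies*

(a) *$\operatorname{err}(\mathbf w)\le\eta$ and $V(\mathbf w)\le\beta$ whenever $\beta\in[m,M]$ and $\|\mathbf w\|=\rho(\beta)$;*

(b) *$N(\mathbf w)\le(1+\eta)dV(\mathbf w)$ whenever $\|\mathbf w\|\le\rho(m)$ and $V(\mathbf w)\le2M$.*

*Then*

$$S\ge(1-\delta)\frac{(\ell T)^{d-1}|\partial Z|}{(2\pi)^{d/2}}\int_m^M\beta^{-d/2}\,\omega\bigl(\rho(\beta)/R\bigr)\,d\beta-1.\tag{9}$$

*Proof.* It suffices to prove (9) with $1-O(\delta)$ in place of $1-\delta$, for $\delta<1$. Fix $\lambda<\delta$ as in Lemma 3. Put $\rho(\beta)=\rho(M)$ for $\beta>M$, which preserves (a).

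**A:** *A map of degree one.* Choose a polytope $\Pi_1\subset\operatorname{int}(\ell Z)$ with $\mathbf 0$ in its interior and $|\partial\Pi_1|\ge(1-\delta)\ell^{d-1}|\partial Z|$. Put $\Pi=T\Pi_1$. Let $\mathbf q(\mathbf A)$ be the point of $\Pi$ nearest to $\mathbf A$, and let $\sigma(\mathbf A)=\|\mathbf A-\mathbf q(\mathbf A)\|$.

Since $\psi'=O(\sin\theta)$, the value $\psi(\theta)$ is a Lipschitz function of $\sin^2(\theta/2)$. Hence, if $\operatorname{err}(\mathbf w)\le\eta$ and $\mathbf e=\mathbf w/\|\mathbf w\|$, then

$$\langle\mathbf A,\mathbf e\rangle\ge\ell\sum_t|\langle\mathbf e,\mathbf x_t\rangle|-O(\eta T)\ge\max_{\mathbf z\in\Pi}\langle\mathbf z,\mathbf e\rangle+\gamma T\tag{10}$$

for a fixed $\gamma>0$ and all small $\eta$. We also require $\eta<\min(\lambda,\lambda\gamma/2)$. Define the continuous maps

$$H=V+\lambda\bigl(\gamma T-\sigma(\mathbf A)\bigr)_+,\qquad\mathbf G=\Bigl(1-\frac H{\lambda\gamma T}\Bigr)_+\mathbf q(\mathbf A).$$

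If $\mathbf G\ne\mathbf 0$, then $H<\lambda\gamma T$, so $\sigma(\mathbf A)>0$ and $\mathbf q(\mathbf A)\in\partial\Pi$. A nonzero value of $\mathbf G$ therefore determines both $\mathbf q(\mathbf A)$ and $H$.

Let $m\le\beta\le2M$. On the sphere $\|\mathbf w\|=\rho(\beta)$, (a) and (10) give $\sigma(\mathbf A)\ge\gamma T$ and $H=V\le\beta$. There $\mathbf G$ avoids the connected open set

$$\mathcal O_\beta=\Bigl(1-\frac\beta{\lambda\gamma T}\Bigr)\operatorname{int}\Pi.$$

On the same sphere $\langle\mathbf A,\mathbf w\rangle>0$ by (10). Also $\langle\mathbf G,\mathbf A\rangle>0$, because $\langle\mathbf q,\mathbf A-\mathbf q\rangle\ge0$. Linear homotopies that avoid $\mathbf 0$ thus join $\mathbf G$ to $\mathbf A$, and $\mathbf A$ to the identity. It follows that $\mathbf G$, restricted to the ball of radius $\rho(\beta)$, has degree one at every point of $\mathcal O_\beta$.

**B:** *The contribution of one box.* Let $Q$ be an open $(d-1)$-cube of side $K\sqrt\beta$ in the relative interior of a facet of $\Pi$. Let $J=(\beta,\beta+K\sqrt\beta)$, and suppose $J\subset(m,2M)$. The set

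$$\mathcal U=\Bigl\{\Bigl(1-\frac{\beta'}{\lambda\gamma T}\Bigr)\mathbf z:\ \mathbf z\in Q,\ \beta'\in J\Bigr\}\subset\mathcal O_\beta$$

is open and connected. Moreover, $\mathbf G\in\mathcal U$ exactly when $(\mathbf q(\mathbf A),H)\in Q\times J$.

Some connected component $W$ of $\{\|\mathbf w\|<\rho(\beta):\mathbf G(\mathbf w)\in\mathcal U\}$ is mapped onto $\mathcal U$. Indeed, the preimage of one point of $\mathcal U$ is compact, so it meets finitely many components, whose degrees at that point add up to one. Choose $W$ of nonzero degree. Since $\mathbf G(\partial W)$ misses $\mathcal U$, this degree is the same at all points of $\mathcal U$.

Let the facet lie in the hyperplane $\langle\cdot,\boldsymbol\nu\rangle=z_0$, with outer unit normal $\boldsymbol\nu$, and identify it with its projection on $\boldsymbol\nu^\perp$. On $W$ we have $\mathbf A=\mathbf q(\mathbf A)+\sigma(\mathbf A)\boldsymbol\nu$, so $(\mathbf q(\mathbf A),H)$ equals

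$$\Lambda(\mathbf A,V)=\bigl(\mathbf A-\langle\mathbf A,\boldsymbol\nu\rangle\boldsymbol\nu,\ V\bigr)+\bigl(\mathbf 0,\ \lambda(\gamma T+z_0-\langle\mathbf A,\boldsymbol\nu\rangle)_+\bigr).$$

Also $V\le H\le(1+o(1))\beta$ on $W$, so (b) gives $N\le(1+\lambda)d\beta$. Lemma 3 applies to $\mathcal C=\boldsymbol\theta(W)$. It provides $O(K^{2d})$ experts, of norm less than $\rho(\beta)$, whose Shtarkov sum is at least $(1-\delta)(2\pi)^{-d/2}K^d$.

**C:** *Adding the boxes.* Put $\beta_0=m$ and $\beta_{j+1}=\beta_j+(1+\lambda)K\sqrt{\beta_j}$. Use the levels $\beta_j$ up to the first one that is at least $M$. At level $j$, pack the facets with cubes of side $K\sqrt{\beta_j}$, at distance at least $\lambda K\sqrt{\beta_j}$ from each other and from all other facets. Since $K\sqrt{\beta_j}=o(T)$, there is room for

$$(1-o(1))\,|\partial\Pi|\,\bigl((1+\lambda)K\sqrt{\beta_j}\bigr)^{1-d}$$

cubes. Apply part B to each of them.

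Take experts from two different boxes, the lower of which has level $j$. Their values of $(\mathbf q(\mathbf A),H)$ are at least $\lambda K\sqrt{\beta_j}$ apart. This pair is a 2-Lipschitz function of $\Psi$, and the expert at level $j$ has $V\le2\beta_j$. By (8), the two experts are at distance at least $c\lambda K$ for a constant $c>0$. Only polynomially many experts were selected, so the error in Lemma 2 is $o(1)$. Hence

$$S\ge(1-O(\delta))\frac{|\partial\Pi|}{(2\pi)^{d/2}}\sum_j\beta_j^{-d/2}\,\omega\bigl(\rho(\beta_j)/R\bigr)(\beta_{j+1}-\beta_j)-1.$$

The function $\omega(\rho(\beta)/R)$ is nondecreasing, the steps $\beta_{j+1}-\beta_j$ increase, and $\beta_j/\beta_{j-1}\to1$ uniformly. For $j\ge1$, the $j$th term is therefore at least $1-o(1)$ times the corresponding integral over $[\beta_{j-1},\beta_j]$. This proves (9). □

*Proof of Theorem 3.* Let $\theta(u)$ be the angle of $p_d$, and set

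$$\psi(\theta(u))=\int_0^ug_d^2,\qquad\phi(\theta(u))=\int_{|u|}^\infty v\,g_d(v)^2dv=\frac{c_d^2}d(1+u^2)^{-d/2}.$$

The derivatives with respect to $\theta$ are $\psi'=g_d$ and $\phi'=-ug_d$. Therefore

$$\psi'^2+\phi'^2=d\,\phi\qquad\text{on all of }[0,\pi].\tag{11}$$

This identity is the calibration: it makes (b) hold for *every* family. The second derivatives $g_d'/g_d$ and $-1-ug_d'/g_d$ are bounded, so the pair is admissible, with $\ell=a/2$. By Lemma 1, $\ell Z_0$ is the ball of radius $c_d^2/d$. Also $V=(c_d^2/d)\sum_t\iota_d(h_{\mathbf w}(\mathbf x_t))$.

Put $T'=(1+\eta)c_d^2T/d$. In the hard case take $\rho\equiv R$, $m=T'/R$ and $M=\eta T$. In the soft case take $\rho(\beta)=T'/\beta$, $m=\eta T'/R$ and $M=\min(\eta T,T'/r_0)$. Sharpness gives (a), and (2) gives $K^{4d+5}\le m\le M$ for large $T$.

The substitution $\beta=T'/r$ turns the integral in (9) into $T'^{\,1-d/2}\int r^{d/2-2}\omega(r/R)\,dr$. Here $r$ runs from a constant to $R$ in the hard case, and to $R/\eta$ in the soft case. Letting $T\to\infty$, then $\eta\to0$, then $\delta\to0$ gives (6). □

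## IV. The Regret of Smooth Families

We need matching upper bounds for likelihoods that need not be log-concave, including families whose link changes with $\|\mathbf w\|$. In this section the features are uniform. The next two lemmas are proved in Appendix B.

**Lemma 4.** *For a regular link, $S_\infty\le(T+1)^d$. If $d=2$, then $\mathbb ES_\infty\le\mathbb ES_R+2T+O(T^2/R)$ for all $R>0$.*

**Lemma 5.** *Let $k\ge0$ be Lipschitz, with $k(0)>0$ and $k(u)=O((1+|u|)^{-2})$. Then $\mathbb Ek(\langle\mathbf w,\mathbf X\rangle)=\Theta(1/(1+\|\mathbf w\|))$, and this mean is asymptotic to $f_0\|\mathbf w\|^{-1}\int k$ as $\|\mathbf w\|\to\infty$. With probability $1-O(1/T)$, the zonotope $Z_T$ is within $O(K^{-1/4})$ of $Z_0$, and*

$$\sum_tk(\langle\mathbf w,\mathbf X_t\rangle)=\bigl(1+O(K^{-1/4})\bigr)\,T\,\mathbb Ek(\langle\mathbf w,\mathbf X\rangle)\qquad\text{for all }\|\mathbf w\|\le T/K^2.$$

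Let $\theta^0,\theta^1$ be the angles of two regular links. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta'$ compactly supported in $(0,1)$. Consider the family with angle $\vartheta(\langle\mathbf w,\mathbf x\rangle,\|\mathbf w\|/R)$, where

$$\vartheta(u,s)=\theta^0(u)+\zeta(s)\bigl(\theta^1(u)-\theta^0(u)\bigr).\tag{12}$$

Define

$$a(s)=\int\vartheta_u^2\,du,\qquad b(s)=\int(u\vartheta_u+s\vartheta_s)^2du,\qquad C(a,b)=s_df_0^{d/2}\Bigl(\frac a{d-1}\Bigr)^{(d-1)/2}b^{1/2}.$$

**Proposition 2.** *Suppose that $b(s)>0$ for all $s$. Under (2), and in the hard case whenever $R\to\infty$ and $R=o(T)$, the family (12) satisfies*

$$\mathbb ES\le(1+o(1))\Bigl(\frac T{2\pi}\Bigr)^{d/2}\int_1^\infty C\bigl(a(r/R),b(r/R)\bigr)\,r^{d/2-2}\,\omega(r/R)\,dr.$$

*Proof.* In the soft case, weights with $\|\mathbf w\|>R\log T$ contribute $o(1)$ by Lemma 4. In both cases we may thus restrict to a ball of radius $o(T)$.

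**A:** *The Fisher matrix.* Let $\bar{\mathbf B}(\mathbf w)=\mathbb E[\nabla_{\mathbf w}\vartheta\otimes\nabla_{\mathbf w}\vartheta]$. Put $r=\|\mathbf w\|$, $s=r/R$ and $u=r\xi$. The radial eigenvalue and the $(d-1)$-fold tangential eigenvalue are

$$\frac{\mathbb E(u\vartheta_u+s\vartheta_s)^2}{r^2}\sim\frac{f_0b(s)}{r^3},\qquad\frac{\mathbb E[\vartheta_u^2(1-\xi^2)]}{d-1}\sim\frac{f_0a(s)}{(d-1)r}.\tag{13}$$

These asymptotics hold as $r\to\infty$, uniformly in $s$, because both integrands are $O((1+|u|)^{-2})$. For bounded $r$ and large $R$, the matrix is that of a fixed regular link and is uniformly positive definite.

**B:** *Local coordinates.* Around $\mathbf w_0=r\mathbf e$, with $\|\mathbf e\|=1$, write $\mathbf w=\mathbf w_0+\mathbf L\mathbf k$, where $\mathbf L=\mathbf I+r\,\mathbf e\otimes\mathbf e$ and $\|\mathbf k\|\le1/2$. Let $\xi=\langle\mathbf e,\mathbf X\rangle$. Then $1+|\langle\mathbf w,\mathbf X\rangle|$ has order $1+r|\xi|$, and $\|\mathbf L\mathbf X\|\le1+r|\xi|$. The $\mathbf k$-derivatives of $\zeta(\|\mathbf w\|/R)$ are bounded, since they vanish unless $r=O(R)$. By regularity, every $\mathbf k$-derivative of $\vartheta$ of positive order is $O((1+r|\xi|)^{-1})$.

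Since $\mathbb E(1+r|\xi|)^{-2}=O(1/(1+r))$, the function

$$D(\mathbf k,\mathbf k')=2(1+r)\,\mathbb E\sin^2\frac{\vartheta(\mathbf k)-\vartheta(\mathbf k')}4$$

has uniformly bounded derivatives of each order. Its second-order Taylor polynomial at the origin is $\frac18\langle\mathbf k-\mathbf k',\mathbf M(\mathbf k-\mathbf k')\rangle$, where $\mathbf M=(1+r)\mathbf L\bar{\mathbf B}(\mathbf w_0)\mathbf L$. By part A, $\mathbf M$ and $\mathbf M^{-1}$ are bounded. The same derivative bounds show that $(1+r)\mathbf L\bar{\mathbf B}(\mathbf w)\mathbf L$ is uniformly Lipschitz in $\mathbf k$.

Put $n=T/(1+r)$, which tends to infinity, and $\mathbf k=(n\mathbf M)^{-1/2}\mathbf v$. By (7) and the independence of the features,

$$\mathbb E\sum_{y^T}\sqrt{P(y^T|\mathbf w)P(y^T|\mathbf w')}=\Bigl(1-\frac{nD(\mathbf k,\mathbf k')}T\Bigr)^T\longrightarrow e^{-\|\mathbf v-\mathbf v'\|^2/8}.\tag{14}$$

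The convergence holds with all derivatives on bounded sets of $(\mathbf v,\mathbf v')$, uniformly in $\mathbf w_0$.

**C:** *One ellipsoid.* Fix $\delta>0$ and a large constant $L$. The set $\|\mathbf v\|\le L$ is

$$\mathcal E(\mathbf w_0)=\{\mathbf w:\ T\langle\mathbf w-\mathbf w_0,\bar{\mathbf B}(\mathbf w_0)(\mathbf w-\mathbf w_0)\rangle\le L^2\}.$$

Let $v_d$ be the volume of the unit ball. Take a smooth compactly supported $\chi$, equal to 1 on that ball, with $\int\chi^2\le(1+\delta)v_d$. Put $\chi_L=\chi(\cdot/L)$ and $F_{y^T}(\mathbf v)=\chi_L(\mathbf v)\sqrt{P(y^T|\mathbf w)}$. Fourier inversion and Minkowski's inequality give

$$\mathbb E\sum_{y^T}\sup_{\mathbf v}F_{y^T}^2\le\Biggl[(2\pi)^{-d}\int\Bigl(\mathbb E\sum_{y^T}|\hat F_{y^T}(\mathbf z)|^2\Bigr)^{1/2}d\mathbf z\Biggr]^2.$$

Let $\mathfrak n$ be the density of $\mathcal N(\mathbf 0,\mathbf I/4)$, whose characteristic function is $e^{-\|\mathbf v\|^2/8}$. By (14), the inner expectation tends to $(\mathfrak n*|\hat\chi_L|^2)(\mathbf z)$. Integration by parts bounds it by $O_L((1+\|\mathbf z\|)^{-2d-2})$, so we may pass to the limit in $T$.

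By Plancherel's theorem, $|\hat\chi_L|^2=(2\pi)^d(\int\chi_L^2)\,\nu_L$ for a probability density $\nu_L$. As $L\to\infty$, $\nu_L$ concentrates at $\mathbf 0$ and all its moments stay bounded. Hence $\mathfrak n*\nu_L\to\mathfrak n$ with a uniform bound $O((1+\|\mathbf z\|)^{-2d-2})$, and

$$\Bigl(\int\sqrt{\mathfrak n*\nu_L}\Bigr)^2\to\Bigl(\int\sqrt{\mathfrak n}\Bigr)^2=(2\pi)^{d/2}.$$

For $L$ large and then $T$ large, we obtain

$$\mathbb E\sum_{y^T}\sup_{\mathbf w\in\mathcal E(\mathbf w_0)}P(y^T|\mathbf w)\le(1+2\delta)(2\pi)^{-d/2}v_dL^d.\tag{15}$$

**D:** *Averaging over the centers.* By part B, $\bar{\mathbf B}$ and $1+\|\mathbf w\|$ vary by factors $1+o(1)$ on each ellipsoid. For a given $\mathbf w$, the centers $\mathbf w_0$ with $\mathbf w\in\mathcal E(\mathbf w_0)$ therefore have mass at least $(1-o(1))v_dL^d$ under the measure $T^{d/2}\sqrt{\det\bar{\mathbf B}(\mathbf w_0)}\,d\mathbf w_0$. Integrating (15) against this measure gives

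$$\mathbb ES\le(1+O(\delta))\Bigl(\frac T{2\pi}\Bigr)^{d/2}\int\sqrt{\det\bar{\mathbf B}(\mathbf w_0)}\ \omega\bigl((1-\delta)\|\mathbf w_0\|/R\bigr)\,d\mathbf w_0.$$

Bounded $\mathbf w_0$ contribute $O(1)=o(\mathcal I(R))$ to the integral. Insert (13) and let $\delta\to0$. □

The next formula is the counterpart of the one in [10] for the links and features needed here.

**Proposition 3.** *For a regular link and under (2), in both the hard and the soft case,*

$$\mathbb E\log S=\frac d2\log\frac T{2\pi}+\log\bigl(C(a,b)\,\mathcal I(R)\bigr)+o(1).$$

*Proof.* The upper bound follows from Jensen's inequality and Proposition 2 with $\zeta=0$.

For the lower bound, fix a large $u_0$ and let $\chi(u)=\min(1,(u_0-|u|)_+)$. Put $a'=\int\chi g^2$, $b'=\int\chi u^2g^2$ and $\alpha=\sqrt{(d-1)b'/a'}$. Define

$$\psi(\theta(u))=\alpha\int_0^u\chi g^2,\qquad\phi(\theta(u))=\int_{|u|}^\infty v\chi(v)g(v)^2dv.$$

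Then $\psi'=\alpha\chi g$ and $\phi'=-u\chi g$. Both $\phi$ and $\psi'^2+\phi'^2$ are positive for $|u|<u_0$ and vanish quadratically at $\pm u_0$. So the pair is admissible, with $\ell=\alpha a'/2$. In place of (11) we have its integrated form

$$\int(\psi'^2+\phi'^2)\,du\le\alpha^2a'+b'=db'=d\int\phi\,du.$$

Apply Lemma 5 to these two functions of $u$ and to $p(-|u|)$. Put $T'=(1+\eta)f_0b'T$. There are constants $r_0,c>0$ such that, with probability $1-O(1/T)$, we have $V\ge cT$ for $\|\mathbf w\|\le r_0$, and

$$\operatorname{err}\le\eta,\qquad V\le T'/\|\mathbf w\|,\qquad N\le(1+\eta)dV\qquad\text{for }r_0\le\|\mathbf w\|\le R/\eta.$$

Proposition 1 therefore applies with $Z=Z_0$, $\rho(\beta)=T'/\beta$, $m=\eta T'/R$, and $M$ a small constant multiple of $T$. Its constant is

$$\ell^{d-1}|\partial Z_0|\,(f_0b')^{1-d/2}=C(a',b').$$

For small $\eta$ it yields $S\ge(1-2\delta)(T/2\pi)^{d/2}C(a',b')\mathcal I(R)$. On the exceptional event we use $\log S\ge0$. Finally let $\delta\to0$ and $u_0\to\infty$. □

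## V. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) It suffices to consider an arbitrary sequence of links and designs, and to argue along subsequences. Apply Forster's theorem, and assume that the zonotopes of the $\mathbf x'_t$ converge to $Z$. They all have perimeter 4, so $|\partial Z|=|\partial Z_0|$.

Let $R=T/(\log T)^{14}$ and $h_{\mathbf w}(\mathbf x'_t)=p(\kappa\langle\mathbf M^\tau\mathbf w,\mathbf x_t\rangle)$. These experts belong to the original class. By general position, on the circle $\|\mathbf w\|=R$ the second smallest of the numbers $|\langle\mathbf M^\tau\mathbf w,\mathbf x_t\rangle|$ is bounded away from zero. Choosing $\kappa$ large, depending on the link and the design, makes $\operatorname{err}\le2/T$ on this circle. The mean impurity is then at most $8/T$, so $R$ is $o(1)$-sharp. Theorem 3 gives

$$S_\infty\ge(1-o(1))\frac T{4\pi}\cdot2\pi\log R=\bigl(\tfrac12-o(1)\bigr)T\log T.$$

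(ii) For $d=2$ we have $C(a,b)=2\sqrt{ab}$. Proposition 3 with $R=T/(\log T)^{14}$ gives the lower bound. Lemma 4, Proposition 2 with $R=T/\sqrt{\log T}$, and Jensen's inequality give the upper bound.

It remains to apply Carlson's inequality. With $\alpha^2=b/a$, the Cauchy–Schwarz inequality gives

$$\pi^2=\Bigl(\int g\Bigr)^2\le\int\frac{du}{\alpha^2+u^2}\int(\alpha^2+u^2)g^2du=2\pi\sqrt{ab}.\tag{16}$$

Equality holds exactly when $g$ is proportional to $(\alpha^2+u^2)^{-1}$. □

*Proof of Theorem 2.* (i) Rescaling $R$ reduces the claim to $\kappa=1$. Lemma 1 gives $C(a,b)=s_d(c_d^2/d)^{d/2}$, so (5) follows from Proposition 3.

Apply Lemma 5 to $(1+u^2)^{-d/2}$ and to $p_d(-|u|)$, and use Lemma 1. On events of probability $1-O(1/T)$, we have $Z_T\to Z_0$, and $R$ is $o(1)$-sharp for every filling. Theorem 3 applies to any choice of designs from these events and any choice of fillings, so its error term is uniform over them. Since $\log S_R\ge0$ elsewhere, comparison with (5) proves the claim.

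(ii) First let $d=2$. In (12), take for $\theta^1$ the angle of $p$ and for $\theta^0$ the angle of $p_2(g(0)u)$. Let $\zeta=0$ on $[0,1/2]$ and $\zeta=1$ on $[3/4,\infty)$. This defines a filling of $p$. The function $u\vartheta_u+s\vartheta_s$ has derivative $g(0)>0$ at $u=0$, so $b(s)>0$. Proposition 2 gives $\mathbb ES_R\le(\frac12+o(1))T\log R$. By Proposition 3, the regret falls by at least $\log(2\sqrt{ab}/\pi)-o(1)$, and this constant is positive by (16).

Now let $d\ge3$. Take $\theta^0=\theta$ and $\theta^1=\theta+zk$, where $k$ is odd, smooth and compactly supported, and $z$ is a small real number. Let $\zeta$ be a nonzero bump supported in $(0,1)$. Then $\theta^1$ is the angle of a regular link, $b(s)>0$, and (12) is a filling. By Propositions 2 and 3, it suffices to find $z$ with $\mathcal J(z)<\mathcal J(0)$, where

$$\mathcal J(z)=\int_0^1s^{d/2-2}a(s)^{(d-1)/2}b(s)^{1/2}ds.$$

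With $\alpha^2=(d-1)b/a$, differentiation gives

$$\mathcal J'(0)=\frac{a^{(d-1)/2}}{b^{1/2}}\int_0^1s^{d/2-2}\Bigl[\zeta(s)\int(\alpha^2+u^2)gk'\,du+s\zeta'(s)\int ugk\,du\Bigr]ds.$$

Integrating by parts in $s$ and in $u$, we find that $\mathcal J'(0)$ is a nonzero multiple of

$$\int\Bigl[(\alpha^2+u^2)g'(u)+\frac{d+2}2\,ug(u)\Bigr]k(u)\,du.$$

The bracket is odd. It vanishes identically only if $g$ is proportional to $(\alpha^2+u^2)^{-(d+2)/4}$, that is, only if $p$ is a rescaling of $p_d$. For every other link, some $k$ gives $\mathcal J'(0)\ne0$, and a small $z$ of the appropriate sign lowers $\mathcal J$. □

## VI. Conclusion

The extra regret caused by large weights is the cost of approximating halfspaces within a continuous family. No choice of link, and no design in general position, removes it. The constant can be improved, and the best link depends on the dimension through (4). The logistic link is not optimal for any $d\ge2$.

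Two ranges remain open. We have not shown that $p_d$ solves its Plateau problem when $R$ stays bounded. For $d\ge3$ and $R$ of order $T$ or larger, the dominant experts are uncertain about only a bounded number of labels. The Gaussian approximation in Lemma 3 then fails, and we do not know the optimal constant.

## Appendix A: Proof of Lemma 3

Fix $\boldsymbol\theta^0\in\mathcal C$ and put $D=2K^{d+1}$.

Suppose first that some point of $\mathcal C$ is farther than $D$ from $\boldsymbol\theta^0$. By connectedness, $\mathcal C$ contains points at distances $0,K,2K,\dots,\lceil K^d\rceil K$ from $\boldsymbol\theta^0$. They are at least $K$ apart, so by Lemma 2 their Shtarkov sum is at least $K^d$ for large $T$. This is more than we need.

Suppose now that $\mathcal C$ lies within distance $D$ of $\boldsymbol\theta^0$. Let

$$\mathbf v_t=\frac2{\sin\theta^0_t}\bigl(\psi'(\theta_t^0)\mathbf x_t,\ \phi'(\theta_t^0)\bigr),$$

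with $\mathbf v_t=\mathbf 0$ if the sine vanishes. These vectors are bounded. Define the estimator

$$\hat\Psi=\Psi(\boldsymbol\theta^0)+\sum_t\mathbf v_t\Bigl(\mathbf 1\{y_t=1\}-\sin^2\frac{\theta_t^0}2\Bigr).$$

Let $\boldsymbol\theta\in\mathcal C$. The derivative of $\sin^2(\theta/2)$ is $\frac12\sin\theta$, so Taylor's formula gives $\mathbb E_{\boldsymbol\theta}\hat\Psi=\Psi(\boldsymbol\theta)+O(D^2)$. Moreover,

$$\operatorname{tr}\operatorname{Cov}_{\boldsymbol\theta}\hat\Psi=\frac14\sum_t\|\mathbf v_t\|^2\sin^2\theta_t\le\Bigl(\sqrt{N(\boldsymbol\theta^0)}+O(D)\Bigr)^2.$$

We have $D^2=o(\sqrt\beta)$. Hence $\boldsymbol\Delta=(\hat\Psi-\Psi(\boldsymbol\theta))/\sqrt\beta$ has mean $o(1)$ and covariance of trace at most $(1+\lambda)d+o(1)$. Its independent centered summands are $O(\beta^{-1/2})$, so their third absolute moments add up to $o(1)$.

Let $\mathfrak n_v$ be the density of $\mathcal N(\mathbf 0,v\mathbf I_d)$ for a fixed $v>0$, and let $\boldsymbol\Sigma=\operatorname{Cov}_{\boldsymbol\theta}(\Lambda_0\boldsymbol\Delta)$. The derivatives of $\mathfrak n_v$ are bounded. Lindeberg's replacement argument and the inequality of arithmetic and geometric means give, uniformly in $\boldsymbol\theta$,

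$$\mathbb E_{\boldsymbol\theta}\,\mathfrak n_v(\Lambda_0\boldsymbol\Delta)=\det\bigl(2\pi(\boldsymbol\Sigma+v\mathbf I)\bigr)^{-1/2}+o(1)\ge\bigl(2\pi(1+\lambda+v)\bigr)^{-d/2}-o(1).$$

Put $\hat{\mathbf z}=\Lambda(\hat\Psi)/\sqrt\beta$ and $\mathbf z(\boldsymbol\theta)=\Lambda(\Psi(\boldsymbol\theta))/\sqrt\beta$. Their difference is within $\lambda\|\boldsymbol\Delta\|$ of $\Lambda_0\boldsymbol\Delta$. Choosing first $v$ and then $\lambda$ small, we obtain for large $T$

$$\mathbb E_{\boldsymbol\theta}\,\mathfrak n_v\bigl(\hat{\mathbf z}-\mathbf z(\boldsymbol\theta)\bigr)\ge(1-\delta/2)(2\pi)^{-d/2}.$$

The set $\mathbf z(\mathcal C)$ contains a cube of side $K$, and thus $(1+o(1))K^{2d}$ points of a cubic lattice of mesh $1/K$. Let $\mathcal F$ consist of one preimage of each of these points. As a Riemann sum, $K^{-d}\sum_{\boldsymbol\theta\in\mathcal F}\mathfrak n_v(\hat{\mathbf z}-\mathbf z(\boldsymbol\theta))$ is at most $1+o(1)$, uniformly in $\hat{\mathbf z}$. Therefore

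$$(1+o(1))\,S(\mathcal F)\ge K^{-d}\sum_{\boldsymbol\theta\in\mathcal F}\mathbb E_{\boldsymbol\theta}\,\mathfrak n_v\bigl(\hat{\mathbf z}-\mathbf z(\boldsymbol\theta)\bigr)\ge(1-\delta/2-o(1))(2\pi)^{-d/2}K^d.\qquad\square$$

## Appendix B: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We count cells of a hyperplane arrangement, as in [8]. Let $U_1,\dots,U_T$ be independent with distribution function $p$. Then $P(y^T|\mathbf w)$ is the probability that $\operatorname{sign}(\langle\mathbf w,\mathbf x_t\rangle-U_t)=y_t$ for all $t$. For any set $W$, the sum $\sum_{y^T}\sup_{\mathbf w\in W}P(y^T|\mathbf w)$ is thus at most the expected number of cells of the arrangement $\{\langle\mathbf w,\mathbf x_t\rangle=U_t\}$ that meet $W$. There are at most $(T+1)^d$ cells.

Now let $d=2$ and $W=\{\|\mathbf w\|>R\}$. At most $2T$ cells are unbounded. A bounded cell meeting $W$ has a vertex in $W$, and almost surely each vertex belongs to four cells. The intersection of lines $s$ and $t$ has norm at most $(|U_s|+|U_t|)/|\sin\angle(\mathbf X_s,\mathbf X_t)|$. Since $\Pr(|\sin\angle(\mathbf X_s,\mathbf X_t)|\le z)\le z$, this vertex lies in $W$ with probability at most $2\mathbb E|U_1|/R$. Finally, $\mathbb E|U_1|<\infty$ because $p(-|u|)=O(u^{-2})$. □

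*Proof of Lemma 5.* The mean is $\mathbb Ek(r\xi)$ with $r=\|\mathbf w\|$, and it is positive and continuous in $r$. The range $|\xi|>1/2$ contributes $O(r^{-2})$. On the remaining range, substitute $u=r\xi$ and use dominated convergence. This proves both claims about the mean.

For $\|\mathbf w\|\le T/K^2$, the sum has bounded independent terms and mean at least $cK^2$. By Chernoff's bound, its relative error exceeds $K^{-1/4}$ with probability at most $2e^{-c'K^{3/2}}$. Take a union bound over a net of mesh $1/T$, which has $O(T^{2d})$ points. Moving to the nearest net point changes the sum and its mean by $O(1)$. The same argument applies to $\sum_t|\langle\mathbf e,\mathbf X_t\rangle|$ for unit vectors $\mathbf e$, and gives the claim about $Z_T$. □
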